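# Model Change for Description Logic Ontologies: Reception Is Undecidable in Tractable Extensions of $\mathcal{EL}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model change for ontologies over a finite signature, with role axioms kept fixed. In a fixed tractable extension of $\mathcal{EL}_\bot$ with role chains and self restrictions, it is undecidable whether a given ontology can rationally receive one fixed interpretation with a single element. To prove this, we show that unavoidability of context-free languages is undecidable. Reception is also undecidable within OWL 2 EL when the input is the set of models of a second ontology. On the positive side, eviction and reception always exist for sets of interpretations of bounded height, and we determine when revision does. Even then, in plain $\mathcal{EL}_\bot$, receiving one finite chain into a one-axiom ontology can require non-elementary size.

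## 1 Introduction

An agent who meets a situation that its beliefs rule out should give up as little as possible, and should still be able to write its beliefs down. Model change makes both demands precise. The input is a set of models, which is added (*reception*) or removed (*eviction*), and the output is a closest finite base (Guimarães et al., 2023a). Ozaki and Ribeiro (2026) develop this theory for description logic (DL) concepts, add *revision*, and motivate it by the step-by-step construction of ontologies. The next examples show what happens when the base is the ontology itself.

**Example 1.** Ilse catalogues a clock collection and believes that everything in it is mechanical: $\top\sqsubseteq\mathsf{Mech}$. She then finds a quartz motor $d$ that drives a display $e$:

$$\mathcal I_1:\ \boxed{\ \mathsf{drives}^{\mathcal I_1}=\{(d,e)\},\quad \mathsf{Mech}^{\mathcal I_1}=\emptyset\ }$$

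She drops her axiom but keeps those of its consequences that hold in $\mathcal I_1$, such as $\mathsf{Mech}\sqcap\exists\mathsf{drives}.\top\sqsubseteq\exists\mathsf{drives}.\mathsf{Mech}$. Finitely many of them entail the rest.

**Example 2.** Suppose that she instead finds an oscillator that drives itself:

$$\mathcal I_2:\ \boxed{\ \mathsf{drives}^{\mathcal I_2}=\{(d,d)\},\quad \mathsf{Mech}^{\mathcal I_2}=\emptyset\ }$$

For every $n$, she should keep $\mathsf{Mech}\sqcap\exists\mathsf{drives}^{n+1}.\top\sqsubseteq\exists\mathsf{drives}.(\mathsf{Mech}\sqcap\exists\mathsf{drives}^n.\top)$. No finite ontology expresses exactly what she should keep, so there is no minimal change.

A tool that assists Ilse has to tell these two situations apart, and has to produce the new ontology in the first. We show that the first task can be impossible and the second infeasible, in logics where reasoning takes polynomial time. For finite signatures and fixed role axioms, we prove that:

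- with role chains and self restrictions, the existence of a rational reception is undecidable for one fixed one-element model (Theorem 9);
- with non-recursive role chains and range restrictions, hence within OWL 2 EL, it is undecidable when the input is given by a second ontology (Theorem 11);
- eviction and reception always exist on inputs of bounded height (Theorem 6), and revision on such inputs has only one obstacle besides realisability (Theorem 12); and
- in plain $\mathcal{EL}_\bot$, bounded height cannot be relaxed if the input leaves some concept name empty, and the result of a reception can have non-elementary size (Theorem 7).

The first item rests on a result about formal languages, Theorem 10. All proofs are in the appendix.

**Related Work** The closest results are by Guimarães et al. (2023a, 2023b). They show that several ontology languages are incompatible with eviction or reception, and they regain compatibility by restricting the domains of the operators. Like Ozaki and Ribeiro (2026), they ask whether a whole class of inputs is compatible. To our knowledge, neither the decision problem for a given ontology and input nor the size of the resulting ontology has been settled before.

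Reception into the inconsistent ontology is the finite basis problem. For finite interpretations it always has a solution (Baader and Distel, 2008), and in $\mathcal{EL}_\bot$ doubly exponential size is necessary and sufficient (Hosemann et al., 2025). Theorem 7 shows that both existence and this size bound are lost when the agent starts from $\top\sqsubseteq A$. Kriegel (2020) studies axiomatisation from sequences of interpretations, and Lutz et al. (2012) decide the related question of whether an $\mathcal{EL}$ uniform interpolant exists. Haga et al. (2020) show that $\mathcal{EL}$ approximations of non-Horn ontologies can be infinite, and non-elementary at bounded depth. Our proof of Theorem 7 adapts their padding idea and a canonical model argument of Lutz and Wolter (2010).

Unavoidable context-free languages appear in the work of Bucher et al. (1985) on derivation relations. We have not found Theorem 10 in the literature. Its proof attaches a computation to the levels of a hierarchical structure, as Robinson (1971) does for tilings. Our structure is the classical paperfolding word.

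## 2 Preliminaries

**DL Ontologies** The sets $\mathsf{N_C}$ and $\mathsf{N_R}\neq\emptyset$ of concept and role names are finite. $\mathcal{EL}_\bot$ concepts are given by
$$C,D::=\top\mid\bot\mid A\mid C\sqcap D\mid\exists r.C.$$
A *self restriction* $\exists r.\mathsf{Self}$ holds at the elements with an $r$-loop. For a role word $w=r_1\cdots r_n$, we abbreviate $\exists r_1.\cdots\exists r_n.C$ by $\exists w.C$. The *depth* of a concept is its nesting depth of existential restrictions, where $\exists r.\mathsf{Self}$ has depth 1. Up to equivalence, the number of concepts of depth at most $k$ is finite and computably bounded.

A *base* is a finite set of concept inclusions (CIs) $C\sqsubseteq D$. The depth of a CI or base is the largest depth of its concepts. An element *violates* $C\sqsubseteq D$ if it is in $C$ but not in $D$, and otherwise *satisfies* it. A *tautology* is a CI that holds in all interpretations. A *role box* $\mathcal R$ is a finite set of role inclusions $r_1\circ\dots\circ r_n\sqsubseteq s$, with $n\ge1$, and range restrictions $\mathsf{ran}(r)\sqsubseteq A$.

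**Semantics** The semantics is the usual one, and we use the following standard facts.

- Homomorphisms preserve concepts, and simulations preserve concepts without self restrictions.
- The concepts true at an element depend only on the part of the interpretation reachable from it.
- CIs are preserved under direct products.
- A disjoint union satisfies a CI or role box iff both parts do.
- Role boxes are preserved under induced subinterpretations.

For a set $\mathbb M$ of interpretations, $\mathsf{words}(\mathbb M)$ is the set of role words that label a path in some member of $\mathbb M$. Paths may repeat elements. We say that $\mathbb M$ has *bounded height* if $\mathsf{words}(\mathbb M)$ is finite. For instance, every finite set of finite acyclic interpretations has bounded height.

**DL Ontologies in Satisfaction Systems** The formulae of the satisfaction system $\Lambda(\mathcal R)$ are the $\mathcal{EL}_\bot$ CIs, and its models are the interpretations satisfying $\mathcal R$. Thus $\Lambda(\emptyset)$ is plain $\mathcal{EL}_\bot$. The system $\Lambda^{\mathsf{Self}}(\mathcal R)$ also allows $\exists r.\mathsf{Self}$ for each $r$ that is not the right-hand side of a role inclusion. Entailment is always relative to $\mathcal R$.

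We write $\mathsf{mod}(\mathcal B)$ for the models of $\mathcal B$, $\mathrm{Cn}(\mathcal B)$ for the CIs it entails, and $\mathrm{Th}(\mathbb M)$ for the CIs true in all members of $\mathbb M$. Sets of the form $\mathsf{mod}(\mathcal B)$ are *finitely representable*. A set $\mathbb M$ is *finitely based* if $\mathrm{Th}(\mathbb M)$ is equivalent to a base.

## 3 Model Reception, Eviction, and Revision

We use the characterisations of the rationality postulates by Guimarães et al. (2023a) and Ozaki and Ribeiro (2026), stated for a single input.

**Definition 3.** Let $\mathcal B$ and $\mathcal B'$ be bases.

1. $\mathcal B'$ is a *rational reception* of $\mathbb M$ by $\mathcal B$ if $\mathsf{mod}(\mathcal B')$ is a minimal finitely representable superset of $\mathsf{mod}(\mathcal B)\cup\mathbb M$.
2. $\mathcal B'$ is a *rational eviction* of $\mathbb M$ from $\mathcal B$ if $\mathsf{mod}(\mathcal B')$ is a maximal finitely representable subset of $\mathsf{mod}(\mathcal B)\setminus\mathbb M$.
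3. A *candidate* for $(\mathbb M^+,\mathbb M^-)$ is a finitely representable set that contains $\mathbb M^+$ and is disjoint from $\mathbb M^-$. The pair is *realisable* if it has a candidate. The base $\mathcal B'$ is a *rational revision* of $\mathcal B$ by the pair if the following hold:
   - **(success)** $\mathsf{mod}(\mathcal B')$ is a candidate;
   - **(circumspection)** no candidate has a strictly smaller symmetric difference with $\mathsf{mod}(\mathcal B)$, with respect to inclusion;
   - **(vacuous-expansion)** if $\mathbb M^+\subseteq\mathsf{mod}(\mathcal B)$, then $\mathsf{mod}(\mathcal B')\subseteq\mathsf{mod}(\mathcal B)$;
   - **(vacuous-removal)** if $\mathbb M^-\cap\mathsf{mod}(\mathcal B)=\emptyset$, then $\mathsf{mod}(\mathcal B)\subseteq\mathsf{mod}(\mathcal B')$.

A class of sets of models is *reception-compatible* if every base has a rational reception of each of its members. *Eviction-compatibility* is defined likewise. Reception leaves the agent no choice.

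**Lemma 4.** *A base is a rational reception of $\mathbb M$ by $\mathcal B$ iff it is equivalent to $\mathrm{Cn}(\mathcal B)\cap\mathrm{Th}(\mathbb M)$.*

## 4 Eviction and Reception: DL Ontologies

Table 1 collects the results of this section.

| Sat. System | Input | Eviction | Reception |
|---|---|---|---|
| any $\Lambda(\mathcal R)$, $\Lambda^{\mathsf{Self}}(\mathcal R)$ | bounded height | yes (Thm. 6) | yes† (Thm. 6) |
| $\Lambda(\emptyset)$ | one finite interpretation | no (Ex. 8) | no (Thm. 7) |
| $\Lambda^{\mathsf{Self}}(\mathcal R_1)$ | a fixed one-element model | – | undecidable (Thm. 9) |
| $\Lambda(\mathcal R_2)$ | models of a second base | – | undecidable (Thm. 11) |

*Table 1: "Yes" and "no" refer to compatibility, and "undecidable" to existence for a given base and input. A dash marks a case that we do not study. † The size can be non-elementary already in $\Lambda(\emptyset)$.*

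We begin with a sufficient condition for reception: the base and the input share only finitely many role words.

**Theorem 5.** *In every $\Lambda(\mathcal R)$ and $\Lambda^{\mathsf{Self}}(\mathcal R)$, if $\mathbb M$ is finitely based and $\mathsf{words}(\mathbb M)\cap\mathsf{words}(\mathsf{mod}(\mathcal B))$ is finite, then $\mathcal B$ has a rational reception of $\mathbb M$.*

If the input has bounded height, the condition holds for every base.

**Theorem 6.** *In every $\Lambda(\mathcal R)$ and $\Lambda^{\mathsf{Self}}(\mathcal R)$, the class of sets of models of bounded height is reception-compatible and eviction-compatible.*

The next theorem shows the limits of this result. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$.

**Theorem 7.** *Consider $\Lambda(\emptyset)$ and the base $\mathcal B_0=\{\top\sqsubseteq A\}$.*

1. *If $A$ is empty in all members of $\mathbb M$, then $\mathcal B_0$ has a rational reception of $\mathbb M$ iff $\mathbb M$ has bounded height.*
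2. *Over five concept names and one role name, there is for each $n$ a chain $\mathcal I_n$ with $n+1$ elements such that every rational reception of $\{\mathcal I_n\}$ by $\mathcal B_0$ has at least $\mathrm{tow}(n)$ distinct subconcepts.*

One loop is also enough to defeat eviction.

**Example 8.** In $\Lambda(\emptyset)$, let $\mathcal I$ consist of one $r$-loop, with all other names empty. Any base that excludes $\mathcal I$ entails some $\exists r^n.\top\sqsubseteq D$ with $D$ false in $\mathcal I$. The base $\{\exists r^{n+1}.\top\sqsubseteq D\}$ also excludes $\mathcal I$. It has strictly more models, since it admits the unlabelled $r$-chain of length $n$. So $\{\mathcal I\}$ has no rational eviction from the empty base.

For cyclic inputs, one would like to test whether the base at hand has a rational reception. Our main result is that no such test exists in general.

**Theorem 9.** *There are a fixed signature, a fixed set $\mathcal R_1$ of role inclusions, and a fixed one-element model $\mathcal I$ of $\mathcal R_1$ such that it is undecidable whether a given base of $\Lambda^{\mathsf{Self}}(\mathcal R_1)$ has a rational reception of $\{\mathcal I\}$. Moreover, no computable function of the base bounds the least depth of a rational reception when one exists.*

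Entailment in this system takes polynomial time (Krötzsch, 2010). The proof uses bases for which the condition of Theorem 5 is also necessary, which turns reception into a question about words. A word *avoids* a language $L$ if none of its factors is in $L$. The language is *unavoidable* if only finitely many words avoid it. By König's lemma, this holds iff no infinite word avoids it.

**Theorem 10.** *There is a fixed context-free language $L$ such that it is undecidable, given a finite language $F$, whether $L\cup F$ is unavoidable.*

The usual encoding of computations is not enough here. An infinite word may contain no initial configuration and no separator, so that there is no error to detect. Our language forces every infinite word that avoids it to contain complete binary trees of all heights. Their leftmost branches spell out the computation.

The role box $\mathcal R_1$ encodes a grammar and violates the regularity condition of OWL 2. For inputs that are described by a second ontology, undecidability holds inside that standard.

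**Theorem 11.** *There is a fixed role box $\mathcal R_2$ of range restrictions and non-recursive role inclusions, admissible in OWL 2 EL, for which the following is undecidable. Given a finite set of concept names and bases $\mathcal B,\mathcal B'$ of $\Lambda(\mathcal R_2)$, does $\mathcal B$ have a rational reception of $\mathsf{mod}(\mathcal B')$? This holds even if each base adds one CI of depth $0$ to a common base.*

Here $\mathcal B$ puts a mark on the final state of a two-counter machine, and $\mathcal B'$ makes a start concept unsatisfiable. A new common consequence arises only if the mark can be noticed from a start element. The common base hides the mark behind auxiliary successors, unless the path leading to it is a correct run.

## 5 Revision: DL Ontologies

For inputs of bounded height, we can say exactly when all four revision postulates can be met.

**Theorem 12.** *In any $\Lambda(\mathcal R)$ or $\Lambda^{\mathsf{Self}}(\mathcal R)$, let $(\mathbb M^+,\mathbb M^-)$ be a realisable pair of sets of bounded height. A base $\mathcal B$ has no rational revision by this pair iff $\mathbb M^-\cap\mathsf{mod}(\mathcal B)=\emptyset$ and the rational reception of $\mathbb M^+$ by $\mathcal B$ has a model in $\mathbb M^-$.*

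The rational revisions by $(\mathbb M,\emptyset)$ are exactly the rational receptions of $\mathbb M$. So the negative results carry over.

**Corollary 13.** *In the settings of Theorems 9 and 11, it is undecidable whether a rational revision exists, already for $\mathbb M^-=\emptyset$. In the setting of Theorem 7(2), rational revisions have non-elementary size.*

## 6 Conclusion

Bounded height makes eviction and reception possible for $\mathcal{EL}_\bot$ ontologies under any fixed role box, although reception can be non-elementary in size. Without that restriction, tractable reasoning does not even guarantee that we can recognise when a minimal change exists. Both undecidability proofs use role chains, together with either self restrictions or range restrictions. We leave open whether reception of a finite cyclic interpretation is decidable in plain $\mathcal{EL}_\bot$ or in OWL 2 EL, as well as the corresponding questions for eviction.

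## A Proofs for Section 3

**Proof of Lemma 4.** Let $\Theta=\mathrm{Cn}(\mathcal B)\cap\mathrm{Th}(\mathbb M)$. We have $\mathsf{mod}(\mathcal B)\cup\mathbb M\subseteq\mathsf{mod}(\mathcal B')$ iff $\mathcal B'\subseteq\Theta$. If such a $\mathcal B'$ entails $\Theta$, then its set of models is the least finitely representable superset. If it fails to entail some $\alpha\in\Theta$, then $\mathcal B'\cup\{\alpha\}$ gives a strictly smaller one. ∎

## B Proofs for Section 4

### B.1 Existence

Fix $h\ge0$. An element $d$ is *shallow* if no path of length $h+1$ starts at $d$. For shallow $d$, let $C_d$ be the conjunction of the concept names true at $d$ and of the concepts $\exists r.C_e$ for all $r$-successors $e$ of $d$. This is a concept of depth at most $h$, since it has finitely many conjuncts up to equivalence.

For a concept $D$ of depth at most $h$, put $D^h=D$. If $D$ is deeper, then $D\sqsubseteq\exists w.\top$ is a tautology for some $w$ of length $h+1$, and we put $D^h=\exists w.\top$.

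**Lemma 14.** *Let $d$ be shallow.*

1. *$d$ is in $C$ iff $C_d\sqsubseteq C$ is a tautology.*
2. *If $d$ is in $D^h$, then $d$ is in $D$.*
3. *If $d$ violates $C\sqsubseteq D$, then it violates a consequence of this CI of depth at most $h+1$.*

*Proof.* In (1), "if" holds because $d$ is in $C_d$. The converse is an induction on $C$, using that shallow elements have no loops. In (2), shallowness forces $D^h=D$. For (3), take $C_d\sqsubseteq D^h$. ∎

**Proof of Theorem 5.** Let $\mathcal B_1=\mathcal B$, and let $\mathcal B_2$ be a base equivalent to $\mathrm{Th}(\mathbb M)$. Say that $\mathcal B_i$ *forbids* $w$ if it entails $\exists w.\top\sqsubseteq\bot$. By assumption, there is $h$ such that each word of length $h+1$ is forbidden by $\mathcal B_1$ or by $\mathcal B_2$.

Let $k$ be the maximum of $h+2$ and the depths of the two bases. Let $\Theta=\mathrm{Cn}(\mathcal B_1)\cap\mathrm{Cn}(\mathcal B_2)$, and let $\Theta_k$ be its part of depth at most $k$, which is finite up to equivalence. By Lemma 4, it suffices to show that every model $\mathcal J$ of $\Theta_k$ satisfies $\Theta$. Shallow elements satisfy $\Theta$ by Lemma 14(3).

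Call an element *$i$-closed* if it satisfies all CIs in $\mathrm{Cn}(\mathcal B_i)$ of depth at most $k$. Suppose that a path from $d$ is labelled with a word $w$ of length $h+1$ forbidden by $\mathcal B_{3-i}$. For every such CI $C\sqsubseteq D$, we have $(C\sqcap\exists w.\top\sqsubseteq D)\in\Theta_k$. So $d$ is $i$-closed. In particular, each non-shallow element is $1$-closed or $2$-closed.

*Claim. If $d$ is $i$-closed and $e$ is an $r$-successor of $d$, then $d$ has an $i$-closed $r$-successor that is in every concept containing $e$.*

First, every non-shallow $r$-successor of $d$ is $i$-closed. Indeed, take a word $w$ of length $h+1$ labelling a path from it. If $\mathcal B_i$ forbade $w$, then $d$ would violate the consequence $\exists rw.\top\sqsubseteq\bot$ of $\mathcal B_i$. So $\mathcal B_{3-i}$ forbids $w$.

We may therefore assume that $e$ is shallow. By Lemma 14(1), it suffices to find an $i$-closed $r$-successor in $C_e$. We may also assume that all $r$-successors of $d$ in $C_e$ are shallow. Among them, choose $e'$ with $C_{e'}$ minimal under subsumption.

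Suppose that $e'$ is in $C$ and $\mathcal B_i\models C\sqsubseteq D$. Then $\mathcal B_i$ entails
$$\exists r.C_{e'}\sqsubseteq\exists r.(C_{e'}\sqcap D^h),$$
which has depth at most $h+2$. So $d$ has an $r$-successor $e''$ in $C_{e'}\sqcap D^h$. This element is in $C_e$, hence shallow, hence in $D$. By minimality, $C_{e''}$ and $C_{e'}$ are equivalent, so $e'$ is in $D$. Thus $e'$ is $i$-closed, which proves the claim.

Let $\mathcal J_i$ be the subinterpretation induced by the $i$-closed elements, if there are any. By the claim and induction on concepts, its elements are in the same concepts in $\mathcal J_i$ as in $\mathcal J$. Hence $\mathcal J_i$ is a model of $\mathcal B_i$ and $\mathcal R$. It follows that every $i$-closed element satisfies all of $\mathrm{Cn}(\mathcal B_i)\supseteq\Theta$ in $\mathcal J$. ∎

The next lemma also serves for revision. Call a base $\mathcal O$ *admissible* for $\mathcal B,\mathbb M^+,\mathbb M^-$ if $\mathbb M^+\subseteq\mathsf{mod}(\mathcal O)\subseteq\mathsf{mod}(\mathcal B)\setminus\mathbb M^-$.

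**Lemma 15.**

1. *Every set of bounded height is finitely based.*
2. *If $\mathbb M^-$ has bounded height and an admissible base exists, then some admissible base has a maximal set of models among all admissible bases.*

*Proof.* (1) Let $h$ bound the length of the words of $\mathbb M$. The CIs of $\mathrm{Th}(\mathbb M)$ of depth at most $h+1$ force all elements to be shallow. By Lemma 14(3), they entail $\mathrm{Th}(\mathbb M)$.

(2) Let $h$ be such a bound for $\mathbb M^-$. For admissible $\mathcal O$, let $\mathcal O^\circ$ consist of $\mathcal B$ and the consequences of $\mathcal O$ of depth at most $h+1$. Then $\mathsf{mod}(\mathcal O)\subseteq\mathsf{mod}(\mathcal O^\circ)$, and $\mathcal O^\circ$ is admissible by Lemma 14(3). There are finitely many bases $\mathcal O^\circ$ up to equivalence. Choose one with a maximal set of models. ∎

**Proof of Theorem 6.** Reception follows from Lemma 15(1) and Theorem 5. For eviction, apply Lemma 15(2) with $\mathbb M^+=\emptyset$, for which $\{\top\sqsubseteq\bot\}$ is admissible. ∎

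### B.2 Size

Call a concept *realised* in $\mathbb M$ if it is non-empty in some member of $\mathbb M$.

**Lemma 16.** *In $\Lambda(\emptyset)$, let $A$ be empty throughout $\mathbb M$, and let $\mathcal O$ be a rational reception of $\mathbb M$ by $\mathcal B_0$. Then $\mathcal O$ has at least as many subconcepts as there are inequivalent concepts realised in $\mathbb M$.*

*Proof.* Let $X$ be realised in $\mathbb M$, so that it contains neither $A$ nor $\bot$. Fix a role name $r$ and put $C=A\sqcap\exists r.X$. By Lemma 4, $\mathcal O\models C\sqsubseteq\exists r.(A\sqcap X)$.

Define $\mathcal J$ on the subconcepts of $\mathcal O$ and $C$ that are satisfiable with respect to $\mathcal O$. These include $C$, because $\mathcal B_0\models\mathcal O$. An element $Y$ is in a concept name $A'$ iff $\mathcal O\models Y\sqsubseteq A'$. There is an $s$-edge from $Y$ to $Z$ iff one of the following holds:

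- $\exists s.Z$ is a top-level conjunct of $Y$; or
- $Z$ is a subconcept of $\mathcal O$ and $\mathcal O\models Y\sqsubseteq\exists s.Z$.

Structural induction shows that $Y\in Y^{\mathcal J}$, that $Y\in D^{\mathcal J}$ implies $\mathcal O\models Y\sqsubseteq D$, and that the converse holds for subconcepts $D$ of $\mathcal O$. Hence $\mathcal J\models\mathcal O$.

So $C$ has an $r$-successor $Z_X$ with $\mathcal O\models Z_X\sqsubseteq A\sqcap X$ and $\mathcal O\models C\sqsubseteq\exists r.Z_X$. Since $X\sqsubseteq A$ fails in $\mathbb M$, we have $Z_X\neq X$. Thus $Z_X$ is a subconcept of $\mathcal O$.

If $Z_X=Z_{X'}$, then $\mathcal O$, and hence $\mathcal B_0$, entails $A\sqcap\exists r.X\sqsubseteq\exists r.X'$. As $A$ occurs in neither $X$ nor $X'$, it follows that $X\sqsubseteq X'$ is a tautology. By symmetry, $X$ and $X'$ are equivalent. ∎

**Proof of Theorem 7.** (1) One direction is Theorem 6. If the height is unbounded, then infinitely many inequivalent concepts $\exists w.\top$ are realised, and Lemma 16 applies.

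(2) Let $\mathcal I_n$ be the $r$-chain $0,\dots,n$ whose last element is in $A_1,\dots,A_4$, with no other labels. We show that the element $n-i$ is in at least $2\,\mathrm{tow}(i)+4$ pairwise incomparable concepts.

For $i=0$, take the six conjunctions of two distinct names. For the step, arrange the concepts for $i$ in $p=\mathrm{tow}(i)+2$ pairs. For each choice $X_1,\dots,X_p$ of one concept per pair, form $\exists r.X_1\sqcap\dots\sqcap\exists r.X_p$. Such a conjunction is subsumed by $\exists r.X$ only if some $X_j$ is subsumed by $X$, so these conjunctions are pairwise incomparable. Their number is $2^p=4\,\mathrm{tow}(i+1)\ge2\,\mathrm{tow}(i+1)+4$. Now apply Lemma 16. ∎

### B.3 Unavoidability

We start from the standard encoding of invalid computations (Hartmanis, 1967).

**Lemma 17.** *There is a context-free language $H\subseteq\Pi^+$ for which it is undecidable whether a given $u\in\Pi^+$ extends to an infinite word with no prefix in $H$.*

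*Proof.* Fix a deterministic Turing machine with a one-way infinite tape and an undecidable halting problem. Write its histories as $c_0\#c_1\#\cdots$, where the state is merged with the scanned symbol and each configuration is one cell longer than the preceding one. A configuration $c$ prescribes the next $|c|+2$ symbols after its separator. The last of these is $\#$, and each of the others is a fixed function of the three symbols of $c$ around the same position, with padding at the ends.

Let $H$ contain all words in which the halting state occurs. Let it also contain all words $vc\#c'x$ such that $v$ is empty or ends in $\#$, the words $c,c'$ are $\#$-free, $|c'|\le|c|+1$, and $x$ is not the symbol that $c$ prescribes at position $|c'|+1$. A pushdown automaton can guess this position and match it with its stack, so $H$ is context-free. For an initial configuration $c_0$, the word $c_0\#$ has an infinite extension with no prefix in $H$ iff the machine does not halt. ∎

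**Proof of Theorem 10.** The alphabet $\Gamma$ consists of the *leaves* $\mathsf l,\mathsf r$ and the *inner letters* in $\Gamma_{\mathsf l}=\{\mathsf l_t\mid t\in\Pi\}$ and $\Gamma_{\mathsf r}=\{\mathsf r_t\mid t\in\Pi\}$. The letters $\mathsf l,\mathsf l_t$ have *side* left, and the others have side right. Let $X$ and $Y$ be the languages generated by
$$X\to\mathsf l\mid X\,\mathsf l_t\,Y,\qquad Y\to\mathsf r\mid X\,\mathsf r_t\,Y\qquad(t\in\Pi).$$
The language $L$ consists of:

- **(L1)** all words of two leaves, and all words of two inner letters;
- **(L2)** all words $asb$, where $s$ is inner and $a,b$ are leaves of the same side;
- **(L3)** all words in $a\,(X\Gamma_{\mathsf r})^j\,\mathsf r\;s\;\mathsf l\,(\Gamma_{\mathsf l}Y)^j\,b$, where $j\ge0$, the letters $a,s,b$ are inner, and $a,b$ have the same side;
- **(L4)** all words in $\mathsf l\,\mathsf l_{t_1}Y\cdots\mathsf l_{t_j}Y$, where $t_1\cdots t_j\in H$.

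Each part is context-free. For (L4), this follows from closure under substitution.

A *block* of level $0$ is a leaf. A block of level $j+1$ is a word $UaV$, where $a$ is inner, $U$ is a left block of level $j$, and $V$ is a right block of level $j$. Its side is that of $a$. By induction, left blocks are in $X$ and right blocks are in $Y$. Moreover, a right block of level $j$ is in $(X\Gamma_{\mathsf r})^j\mathsf r$. A left block of level $j$ has the form $\mathsf l\,\mathsf l_{t_1}V_0\cdots\mathsf l_{t_j}V_{j-1}$, with $V_i$ a right block of level $i$. We call $t_1\cdots t_j$ its *trace*.

Given $u\in\Pi^+$, let $F_u$ be the finite set of left blocks of level $|u|$ whose trace is not $u$. By Lemma 17, it suffices to show that some infinite word avoids $L\cup F_u$ iff $u$ has an infinite extension with no prefix in $H$.

"⇒". Let $\xi$ avoid $L\cup F_u$. We show that, for each $j$, some suffix of $\xi$ has the form $U_1s_1U_2s_2\cdots$ with blocks $U_i$ of level $j$ and inner letters $s_i$.

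For $j=0$, this follows from (L1). Given such a suffix, consecutive blocks have different sides. For $j=0$ this follows from (L2), and for $j>0$ from (L3), with $a,b$ the central letters of the two blocks. After dropping $U_1s_1$ if necessary, $U_1$ is a left block. Then $U_1s_1U_2,\ U_3s_3U_4,\dots$ are blocks of level $j+1$, separated by inner letters.

Thus $\xi$ contains left blocks of every level. The prefixes of the trace of such a block are the traces of left blocks that also occur in $\xi$. So the trace has no prefix in $H$, by (L4), and it starts with $u$ once the level is at least $|u|$. König's lemma gives the required extension.

"⇐". Let $t_1t_2\cdots$ be such an extension. Write each position $n\ge1$ as $2^k(2m+1)$. Its *level* is $k$, its side is left iff $m$ is even, and its *span* is the open interval
$$\big(2^{k+1}m,\ 2^{k+1}(m+1)\big).$$
A span has the level and side of its position. Let $\xi$ carry at $n$ the leaf of that side if $k=0$, and otherwise the inner letter of that side with index $t_k$. The key observation is the following.

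> (†) If a left span of level $k$ is immediately followed by position $p$, then $p$ has level $k+1$ and the span is the left half of the span of $p$. Symmetrically, if a right span of level $k$ is immediately preceded by $p$, then $p$ has level $k+1$ and the span is the right half of the span of $p$.

Indeed, in the first case $p=2^{k+1}(m+1)$ with $m+1$ odd. In the second case $p=2^{k+1}m$ with $m$ odd.

By (†) and induction on derivations, every occurrence in $\xi$ of a word of $X$ is a left span, and every occurrence of a word of $Y$ is a right span. Induction on $j$ then gives two further facts.

- An occurrence of a word in $(X\Gamma_{\mathsf r})^j\mathsf r$ is a right span of level $j$.
- An occurrence of a word in $\mathsf l\,\mathsf l_{t'_1}Y\cdots\mathsf l_{t'_j}Y$ is a left span of level $j$, and $t'_i=t_i$ for all $i\le j$.

The second fact shows that $\xi$ avoids (L4) and $F_u$. It avoids (L1) because the leaves are at the odd positions, and (L2) because their sides alternate. Finally, consider an occurrence of a word from (L3). By the two facts and (†), both $a$ and $b$ have level $j+1$, and their spans are separated only by $s$. These are consecutive spans of one level, so their sides differ. This is a contradiction. ∎

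### B.4 Receiving a One-Element Model

**Proof of Theorem 9.** Take a grammar in Chomsky normal form for the language $L\subseteq\Gamma^+$ of Theorem 10, with start symbol $S$. The role names are the letters of $\Gamma$, the nonterminals, and one further name $g$. There are no concept names. Put
$$\mathcal R_1=\{g\circ a\sqsubseteq N\mid N\to a\}\ \cup\ \{N_1\circ N_2\sqsubseteq N\mid N\to N_1N_2\}.$$
Let $\mathcal I$ have one element, with an $a$-loop for each $a\in\Gamma$ and no other edges. It satisfies $\mathcal R_1$ vacuously. For finite $F\subseteq\Gamma^+$, put
$$\mathcal B_F=\{\top\sqsubseteq\exists g.\mathsf{Self},\ \ \exists S.\top\sqsubseteq\bot\}\cup\{\exists w.\top\sqsubseteq\bot\mid w\in F\},$$
and let $\Theta=\mathrm{Cn}(\mathcal B_F)\cap\mathrm{Th}(\{\mathcal I\})$.

*Claim 1. If $L\cup F$ is unavoidable, then $\mathcal B_F$ has a rational reception of $\{\mathcal I\}$.*

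Consider the CIs $\top\sqsubseteq\exists a.\mathsf{Self}$ for $a\in\Gamma$ and $\exists r.\top\sqsubseteq\bot$ for $r\notin\Gamma$. In each of their models, every element is in exactly the concepts that mention neither $\bot$ nor a role outside $\Gamma$. So they are equivalent to $\mathrm{Th}(\{\mathcal I\})$, and $\{\mathcal I\}$ is finitely based.

In a model of $\mathcal B_F$, every element has a $g$-loop. Hence a path labelled with a word of $L$ would produce an $S$-edge. So all words shared by $\mathcal I$ and the models of $\mathcal B_F$ avoid $L\cup F$, and Theorem 5 applies.

*Claim 2. Let $c$ bound the number of inequivalent concepts of depth at most $k$. If a word $a_1\cdots a_{c+1}$ avoids $L\cup F$, then no base of depth at most $k$ is a rational reception of $\{\mathcal I\}$ by $\mathcal B_F$.*

For $m\le c+1$, let $\mathcal P_m$ have the elements $0,\dots,m$ and the following edges:

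- an $a_i$-edge from $i-1$ to $i$;
- a $g$-loop at each element;
- an $N$-edge from $i$ to $j>i$ whenever $N$ derives $a_{i+1}\cdots a_j$.

This is a model of $\mathcal R_1$ and $\mathcal B_F$. The set of concepts of depth at most $k$ that are true at $0$ grows with $m$. Choose $m\le c$ for which it is the same in $\mathcal P_m$ and $\mathcal P_{m+1}$, and put $w=a_1\cdots a_{m+1}$.

Obtain $\mathcal J$ from $\mathcal P_m$ by adding a fresh path $0,1',\dots,(m+1)'$ labelled $w$, and an $N$-edge from $0$ to $1'$ for each rule $N\to a_1$. The new elements have only outgoing edges from $\Gamma$, so $\mathcal J\models\mathcal R_1$. Every element satisfies the CIs of $\Theta$ of depth at most $k$:

- There are homomorphisms $\mathcal P_m\to\mathcal J\to\mathcal P_{m+1}$ that fix $0$. So $0$ is in the same concepts of depth at most $k$ in $\mathcal J$ as in $\mathcal P_m$.
- The elements $1,\dots,m$ generate the same subinterpretations as in $\mathcal P_m$.
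- The element $i'$ generates a copy of the subinterpretation generated by the $i$-th element of $\mathcal P_{m+1}\times\mathcal I$. This product satisfies $\Theta$, since both factors do.

However, $\Theta$ contains $\exists g.\top\sqcap\exists w.\top\sqsubseteq\exists w.\exists g.\top$. The element $0$ violates this CI, because its only $w$-path ends in $(m+1)'$. The claim follows by Lemma 4.

By the two claims, a rational reception exists iff $L\cup F$ is unavoidable, which is undecidable by Theorem 10. Finally, suppose that a depth bound $k$ could be computed from $\mathcal B_F$. Then $L\cup F$ would be unavoidable iff no word of length $c+1$ avoids it, and this is decidable. ∎

### B.5 Reception in OWL 2 EL

**Machines** A *machine* has a finite set $Q$ of states, with distinct states $q_0$ and $q_f$. Each state $q$ has an update $\delta(q)\in\{-1,0,1\}^2$, a set $\mathsf{zero}(q)\subseteq\{1,2\}$, and a set $\mathsf{next}(q)\subseteq Q$. A *configuration* is a pair $(q,v)$ with $v\in\mathbb N^2$ and $v_c=0$ for all $c\in\mathsf{zero}(q)$. It can move to any configuration $(q',v+\delta(q))$ with $q'\in\mathsf{next}(q)$. Such machines simulate two-counter machines by guessing the outcome of each test. So it is undecidable whether $q_f$ is reachable from $(q_0,(0,0))$ (Minsky, 1967).

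**The role box** There is a *step role* $s_\delta$ for each $\delta\in\{-1,0,1\}^2$. The *path roles* are $z$ and, for $c\in\{1,2\}$, the roles $u_c,\ell_{c,0},\ell_{c,1}$. The second index of $\ell$ is read modulo 2. Each path role $p$ has a concept name $S_p$. The role box $\mathcal R_2$ contains
$$\mathsf{ran}(z)\sqsubseteq S_z,\qquad\mathsf{ran}(u_c)\sqsubseteq S_{u_c},\qquad\mathsf{ran}(\ell_{c,n})\sqsubseteq S_{\ell_{c,n-1}}.$$
For all $\delta$ and $c$, with $\kappa=2-\delta_c\in\{1,2,3\}$, it also includes the following chains in $s_\delta$: the chain $u_c^\kappa$, and both alternating chains of length $\kappa$ over $\ell_{c,0},\ell_{c,1}$. Step roles have no range and never occur on a left-hand side. So $\mathcal R_2$ meets the restrictions of OWL 2 EL.

**The bases** The remaining concept names are the states and $A,E,K,W$. Define
$$
\begin{aligned}
&L_c^0=\top,\qquad L_c^n=\exists\ell_{c,n}.L_c^{n-1},\qquad U_c^n=\exists u_c^n.E,\\
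&V(q,v)=q\sqcap{\textstyle\bigsqcap_c}\big(L_c^{v_c+3}\sqcap U_c^{v_c+3}\big),\\
&\mathsf{Stop}=A\sqcap{\textstyle\bigsqcap_\delta}\exists s_\delta.W,\\
&G_q=A\sqcap{\textstyle\bigsqcap_{q'\notin\mathsf{next}(q)}}q'\sqcap{\textstyle\bigsqcap_r}\exists r.W.
\end{aligned}
$$
Note that $L_c^{n+2}\sqsubseteq L_c^n$ is a tautology. Below, $r$ ranges over all roles and $p,p'$ over path roles. The base $\mathcal O$ consists of:

- **(O1)** $\exists r.K\sqsubseteq\bot$; $\ W\sqsubseteq\exists r.W$; and $W\sqsubseteq A'$ for every concept name $A'\ne K$.
- **(O2)** $S_p\sqsubseteq A\sqcap\bigsqcap_{q\in Q}q\sqcap\bigsqcap_{r\neq p}\exists r.W$; and $S_p\sqcap S_{p'}\sqsubseteq W$ for $p\ne p'$.
- **(O3)** $S_{u_c}\sqcap E\sqsubseteq\exists u_c^3.W$; $\ S_{\ell_{c,n}}\sqsubseteq E$; and $S_{\ell_{c,1}}\sqsubseteq L_c^1$.
- **(O4)** $U_c^t\sqsubseteq\mathsf{Stop}$ for $t\in\{0,1,2\}$; and $q\sqcap L_c^n\sqsubseteq\mathsf{Stop}$ for $c\in\mathsf{zero}(q)$ and $n\in\{4,5\}$.
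- **(O5)** $q\sqsubseteq\exists s_{\delta(q)}.G_q$; $\ q\sqsubseteq\exists s_\delta.W$ for $\delta\ne\delta(q)$; and $q\sqsubseteq A$ for $q\neq q_f$.
- **(O6)** $K\sqsubseteq V(q_0,(0,0))$.

Put $\mathcal B=\mathcal O\cup\{q_f\sqsubseteq A\}$, $\ \mathcal B'=\mathcal O\cup\{K\sqsubseteq\bot\}$, and $\Theta=\mathrm{Cn}(\mathcal B)\cap\mathrm{Cn}(\mathcal B')$.

For a model $\mathcal J$ of $\mathcal O$, obtain $\mathcal J^A$ by adding all elements of $q_f$ to $A$. This is a model of $\mathcal B$, since $A$ occurs on no left-hand side. An element is *stable* if it is in the same concepts in $\mathcal J$ and in $\mathcal J^A$. We use three observations.

**(a)** By (O1), elements of $K$ have no predecessors. So the elements outside $K$ are closed under successors and form a model of $\mathcal B'$.

**(b)** By (O1), every element with a predecessor, taken in $\mathcal J^A$, is simulated by every element of $W$ in $\mathcal J$.

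**(c)** Elements of $\mathsf{Stop}$ are stable. This is an induction on concepts. Such elements are already in $A$, and their step successors are covered by (b). Their path successors lie in some $S_p$, which is contained in $\mathsf{Stop}$ by (O2).

**Lemma 18.** *Let $\mathcal J\models\mathcal O$, $q\in Q$, and $v\in\mathbb Z^2$ with $v_1,v_2\ge-1$. Let $x$ be in $q$ and, for each $c$, in $L_c^{v_c+3}$ and in $U_c^{t_c}$ for some $t_c\le v_c+3$. If a concept $D$ holds at $x$ in $\mathcal J^A$ but not in $\mathcal J$, then $(q,v)$ is a configuration from which $q_f$ is reachable.*

*Proof.* We use induction on the depth of $D$. By (c), $x$ is not in $\mathsf{Stop}$. So (O4) gives $t_c\ge3$, and hence $v_c\ge0$. If $v_c\geq1$, then $x$ is in $L_c^4$ or $L_c^5$, so $c\notin\mathsf{zero}(q)$. Thus $(q,v)$ is a configuration, and we are done if $q=q_f$.

Otherwise $x$ is in $A$ by (O5), so some top-level conjunct $\exists r.D'$ of $D$ fails at $x$ in $\mathcal J$. Choose an $r$-successor $x'$ of $x$ that is in $D'$ in $\mathcal J^A$. Then:

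> (∗) No $r$-successor of $x$ in $\mathcal J$ simulates the element $x'$ of $\mathcal J^A$.

Since $x'$ is not stable, it is not in $\mathsf{Stop}$. Hence it is in none of $E$, $W$, $S_p$, and it is not in $K$ by (a). So its concept names lie in $Q\cup\{A\}$, and $r$ is a step role. By (O5), (b) and (∗), we get $r=s_{\delta(q)}$. Moreover, $x'$ is in some $q'\in\mathsf{next}(q)$. Otherwise, the $r$-successor of $x$ in $G_q$ would simulate it.

Put $v'=v+\delta(q)$. Fix $c$, omit it from the notation, and let $\kappa=2-\delta(q)_c$. In the two simulations below, we also include all pairs given by (b).

*The $u$-path.* Let $n=t-\kappa\ge0$. Follow the path witnessing that $x$ is in $U^t$ for $\kappa$ steps. We reach an $r$-successor $y_0$ of $x$. By (O3), the rest of the path extends to a $u$-path $y_0,\dots,y_{n+3}$ inside $S_u$ with $y_{n+3}$ in $W$.

Suppose that $x'$ is in no $U^i$ with $i\le n+2$. For $i\le n+2$, relate each element reached from $x'$ by $u^i$ to $y_i$. Such an element is not in $E$, and hence not in $W$. By (O2), its names therefore lie in $Q\cup\{A,S_u\}$, all of which hold at $y_i$. Its $u$-edges are matched by the edge to $y_{i+1}$, and its other edges by edges into $W$. This is a simulation, contradicting (∗). So $x'$ is in $U^{t'}$ for some $t'\le n+2\le v'+3$.

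*The $\ell$-path.* Now let $n=v+3-\kappa\ge0$. Follow the path witnessing that $x$ is in $L^{v+3}$ for $\kappa$ steps. We reach an $r$-successor $y_n$ of $x$. The path continues to $y_0$, where $y_i$ is in $S_{\ell_i}$ and has an $\ell_i$-edge to $y_{i-1}$ for $i\geq1$.

Suppose that $x'$ is not in $L^{n+2}$. Relate $x'$ to $y_n$, and relate each element reached from $x'$ by $\ell_n\cdots\ell_{i+1}$ to $y_i$. An element related to $y_i$ is not in $L^{i+2}$, and hence not in $W$. So its names lie in $Q\cup\{A,E,S_{\ell_i}\}$, all of which hold at $y_i$. Edges with roles other than $\ell_i$ are matched by edges into $W$. For $i\geq1$, the $\ell_i$-edges are matched by the edge to $y_{i-1}$. For $i=0$ there is no $\ell_0$-edge, since its target would be in $S_{\ell_1}$, and (O3) would put the element in $L^2$. This again contradicts (∗). So $x'$ is in $L^{n+2}=L^{v'+3}$.

The induction hypothesis now applies to $x'$, $q'$, $v'$ and $D'$. ∎

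**Lemma 19.** *If $q_f$ is reachable, then for every $k\geq1$ some model satisfies all CIs of $\Theta$ of depth at most $k$ but does not satisfy $\Theta$.*

*Proof.* Let $(q_0,v^0),\dots,(q_m,v^m)$ be a run from $v^0=(0,0)$ that ends at its first visit to $q_f$. Write $s_j$ for $s_{\delta(q_j)}$. We define $\mathcal J$ from the following elements.

*Auxiliary elements.* The element $\omega$ is in all concept names except $K$ and has a loop for every role. For each state $q$, the element $e_q$ is in $A$ and in the states outside $\mathsf{next}(q)$, and it has an edge to $\omega$ for every role.

*Path elements.* An element of *sort* $p$ is in $S_p$, in $A$ and in all states, and has an $r$-edge to $\omega$ for each $r\neq p$. There are three families.

- For $n\ge0$, the element $a_{c,n}$ has sort $\ell_{c,n}$ and is in $E$. If $n\ge1$, it has an $\ell_{c,n}$-edge to $a_{c,n-1}$.
- For $n\ge-2$, the element $b_{c,n}$ has sort $u_c$ and is in $E$ iff $n=0$. It has a $u_c$-edge to $b_{c,n-1}$, where $b_{c,-3}=\omega$.
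- For $n\ge0$, the element $f_n$ has sort $z$. If $n\geq1$, it has a $z$-edge to $f_{n-1}$.

For $n\geq0$, the element $a_{c,n}$ is in $L_c^n$ but not in $L_c^{n+2}$. Likewise, $b_{c,n}$ is in $U_c^n$ but not in $U_c^{n+2}$.

*Run elements.* These are $x_0,\dots,x_m$ and $x'_1,\dots,x'_m$. Both $x_j$ and $x'_j$ are in $q_j$. All run elements except $x_m$ are in $A$, and $x_0$ is in $K$. Each of $x_j,x'_j$ has:

- an $s_j$-edge to $e_{q_j}$, and an edge to $\omega$ for every other step role;
- for each $c$, with $n=v^j_c+3$, an $\ell_{c,n}$-edge to $a_{c,n-1}$ and a $u_c$-edge to $b_{c,n-1}$.

For $j<m$, there are $s_j$-edges from $x_j$ to $x_{j+1}$ and from $x'_j$ to $x'_{j+1}$, where $x'_0$ stands for $x_0$. There are $z$-edges from $x_1$ to $f_k$ and from $x'_1$ to $f_{k-1}$. Finally, add the step edges required by $\mathcal R_2$.

The range restrictions and (O1)–(O3), (O5), (O6) hold by construction. For (O4), all auxiliary and path elements are in $\mathsf{Stop}$. Run elements satisfy no left-hand side of (O4), because $v^j_c\ge0$, with equality when $c\in\mathsf{zero}(q_j)$. So $\mathcal J\models\mathcal O$.

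*CIs of depth at most $k$.* By (a), all elements other than $x_0$ satisfy $\Theta$. Passing to $\mathcal J^A$ changes only $x_m$, so $x_1$ is the only successor of $x_0$ that is affected. The elements $f_k$ and $f_{k-1}$ agree on concepts of depth less than $k$. Hence $x_1$ in $\mathcal J^A$ agrees with $x'_1$ in $\mathcal J$ on concepts of depth at most $k$. Consequently, $x_0$ is in the same concepts of depth at most $k$ in $\mathcal J$ and in $\mathcal J^A$. As $\mathcal J^A\models\mathcal B$, it satisfies all CIs of $\Theta$ of that depth in $\mathcal J$.

*A violated CI.* Put $C_m=V(q_m,v^m)$ and $D_m=C_m\sqcap A$. For $1\le j<m$, put
$$C_j=V(q_j,v^j)\sqcap\exists s_j.C_{j+1},\qquad D_j=V(q_j,v^j)\sqcap\exists s_j.D_{j+1}.$$
Then $\mathcal B\models C_1\sqsubseteq D_1$, and $\mathcal B'$ makes $K$ unsatisfiable. So $\Theta$ contains
$$K\sqcap\exists s_0.(C_1\sqcap\exists z^{k+1}.\top)\ \sqsubseteq\ \exists s_0.(D_1\sqcap\exists z^{k+1}.\top).$$
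The element $x_0$ is in the left-hand side, by way of $x_1$.

Let $j<m$. Apart from run elements, the $s_j$-successors of $x_j$ are $e_{q_j}$, $a_{c,n-\kappa}$ and $b_{c,n-\kappa}$, where $n=v^j_c+3$ and $\kappa=2-\delta(q_j)_c$. None of them is in $V(q_{j+1},v^{j+1})$. Indeed, $e_{q_j}$ is not in $q_{j+1}$, and for the others we use $v^{j+1}_c+3=n-\kappa+2$.

Since $x_m$ is not in $A$, downward induction shows that $x_j$ is not in $D_j$ for $1\le j\le m$. The remaining $s_0$-successor $x'_1$ of $x_0$ has no $z$-path of length $k+1$. So $x_0$ violates the CI. ∎

**Proof of Theorem 11.** If $q_f$ is reachable, then no rational reception exists, by Lemmas 4 and 19.

Suppose that it is not reachable, and let $\mathcal J\models\mathcal O$. By (O6) and Lemma 18, all elements of $K$ are stable, so they satisfy $\mathrm{Cn}(\mathcal B)$. By (a), all other elements satisfy $\mathrm{Cn}(\mathcal B')$. Hence $\mathcal O$ entails $\Theta$. Since $\mathcal O\subseteq\Theta$, it is a rational reception of $\mathsf{mod}(\mathcal B')$ by $\mathcal B$. ∎

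## C Proofs for Section 5

**Proof of Theorem 12.** Write $\mathbb B=\mathsf{mod}(\mathcal B)$, and let $\oplus$ denote symmetric difference. There are three cases.

*Case 1: $\mathbb M^+\subseteq\mathbb B$.* The reception of $\mathbb M^+$ is equivalent to $\mathcal B$, so the stated obstacle does not occur. The union of $\mathcal B$ with a base for any candidate is admissible. Take a maximal admissible base $\mathcal O$ from Lemma 15(2). It satisfies success and vacuous-expansion. If $\mathbb M^-\cap\mathbb B=\emptyset$, then it is equivalent to $\mathcal B$, which gives vacuous-removal. A candidate $\mathbb Z$ with $\mathbb B\oplus\mathbb Z\subseteq\mathbb B\oplus\mathsf{mod}(\mathcal O)$ lies between $\mathsf{mod}(\mathcal O)$ and $\mathbb B$. By maximality, it equals $\mathsf{mod}(\mathcal O)$.

*Case 2: $\mathbb M^+\not\subseteq\mathbb B$ and $\mathbb M^-\cap\mathbb B=\emptyset$.* Let $\mathcal O$ be the rational reception of $\mathbb M^+$, which exists by Theorem 6. Success and vacuous-removal force any rational revision to admit all models of $\mathcal O$. So none exists if $\mathcal O$ has a model in $\mathbb M^-$. Otherwise $\mathsf{mod}(\mathcal O)$ is a candidate. A candidate that is at least as close to $\mathbb B$ contains $\mathbb B$, and hence contains $\mathsf{mod}(\mathcal O)$. So $\mathcal O$ is a rational revision.

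*Case 3: $\mathbb M^+\not\subseteq\mathbb B$ and $\mathbb M^-\cap\mathbb B\neq\emptyset$.* Both vacuity postulates hold trivially. By Lemma 15(1), some base $\mathcal O$ is equivalent to $\mathrm{Th}(\mathbb M^+)$. By realisability, $\mathsf{mod}(\mathcal O)$ is the least candidate.

Let $\mathbb Z$ be a candidate with $\mathbb B\oplus\mathbb Z\subseteq\mathbb B\oplus\mathsf{mod}(\mathcal O)$. Then $\mathbb Z\setminus\mathbb B\subseteq\mathsf{mod}(\mathcal O)$. Fix $\mathcal I\in\mathbb M^+\setminus\mathbb B$. For each $\mathcal J\in\mathbb Z$, the disjoint union of $\mathcal I$ and $\mathcal J$ lies in $\mathbb Z\setminus\mathbb B$. So it satisfies $\mathcal O$, and therefore $\mathcal J\models\mathcal O$. Thus $\mathbb Z=\mathsf{mod}(\mathcal O)$, and $\mathcal O$ is a rational revision. ∎

**Proof of Corollary 13.** For the pair $(\mathbb M,\emptyset)$, success and vacuous-removal say that the result admits $\mathsf{mod}(\mathcal B)\cup\mathbb M$. Given this, circumspection says that its set of models is minimal, and vacuous-expansion then follows. So rational revisions and rational receptions coincide, and Theorems 7, 9 and 11 apply. ∎
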